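\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{The time-varying $\beta$-model is Gaussian up to a vanishing loss of information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the time-varying $\beta$-model for directed networks, as a whole experiment, with the linear Gaussian model that has the same Fisher information. On neighborhoods of inverse polylogarithmic radius, $N$ snapshots on $n$ nodes can be converted into Gaussian data carrying $1-o(1)$ times this information, and can be simulated from Gaussian data carrying $1+o(1)$ times it. The errors vanish in total variation, jointly over all nodes and times, so the comparison covers every decision problem with bounded loss. Severe degree heterogeneity is allowed. For $s$-smooth parameters and expected degree $d$ per snapshot, it suffices that $d$ be at least polylogarithmic, or that $Nd$ exceed $n^{1/(2s-1)}$ by a polylogarithmic factor. This exponent is optimal. The vanishing loss is essential: in sparse networks, ordinary asymptotic equivalence requires $Nd$ to be of order at least $n^{(2s+1)/(2s-1)}$.

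\vskip 5pt\noindent
\textbf{Key words}: $\beta$-model; Comparison of experiments; Dynamic networks; Le Cam deficiency; Sparse networks
\end{abstract}

\section{Introduction}

Inference in the $\beta$-model \citep{cds} rests on normal approximation. Central limit theorems are known for undirected and directed networks \citep{yanxu,ylz}, for regularized and subgraph-counting estimators in sparse networks \citep{shao,feng}, and for continuous-time interactions \citep{chen}. \citet{du} let the sender and receiver effects vary over time, and gave a central limit theorem for a kernel-smoothed estimator. These results describe a few coordinates of one estimator. The further tasks that \citet{du} raise, such as finding a common change point or clustering nodes by their trajectories, involve all $2n$ curves at once. They also leave very sparse networks open. With bounded degrees and a fixed smoothness bound, their condition for consistency already requires $N\gg n^{14}$ snapshots.

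The question behind these problems is when a dynamic network may be treated, for all purposes, as a Gaussian regression. The classical formalization is asymptotic equivalence \citep{lecam}. It holds for one smooth density or binary regression curve \citep{nussbaum,gn}, and \citet{rsh} found its exact rate for a density or Poisson intensity of smoothness at most one. For networks it turns out to ask too much. Each degree is slightly skewed, and these discrepancies accumulate over the nodes. We show that allowing the Gaussian noise level to change by a factor $1+o(1)$ removes the obstacle. In high dimension such a change is not small in Le Cam's distance, but it has no effect on rates, leading constants or first-order phase transitions.

We make three contributions. First, we place the network between two Gaussian models whose information matrices are $1-\eta$ and $1+\eta$ times its own. We need only polylogarithmically many edges per node in each time window, and no bound on the ratio of the largest to the smallest degree. In sparse networks the Gaussian model splits into $2n$ independent regressions. Second, we show that the conversion to Gaussian data needs no prior knowledge of the parameters. Third, we locate the threshold for this comparison. For twice differentiable curves and degrees of constant order, it holds when $N\gg n^{1/3}$, up to logarithmic factors. When $N\ll n^{1/3}$, the network cannot produce Gaussian data with any fixed fraction of its information. Ordinary equivalence fails until $N$ reaches $n^{5/3}$.

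To our knowledge, the whole $\beta$-model experiment has not previously been compared with a Gaussian one, even for $N=1$. The closest network result is that of \citet{mms}, who showed by direct analysis that a sparse testing problem in the undirected model has a Gaussian-type detection boundary. Reductions from Bernoulli to Gaussian data with very small errors are used in average-case complexity \citep{mawu,bbh}. They act entry by entry on two-point parameters and give up logarithmic factors of signal. Trading sample size for dominance goes back to the study of additional observations \citep{mammen}; see \citet{mpst} for experiments with two parameter values.

Section \ref{sec:method} presents the models, the conversions and the results. Section \ref{sec:disc} discusses what remains open. All proofs are in the Appendix.

\subsection{Notation}

Let $[n]=\{1,\dots,n\}$ and $\|P-Q\|_{\TV}=\sup_E|P(E)-Q(E)|$. For experiments $\mathcal E=(P_\theta)$ and $\mathcal F=(Q_\theta)$, the deficiency is
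\[
\delta(\mathcal E,\mathcal F)=\inf_K\sup_\theta\|KP_\theta-Q_\theta\|_{\TV},
\]
where $K$ ranges over Markov kernels. For any loss with values in $[0,1]$, the minimax or Bayes risk in $\mathcal E$ exceeds that in $\mathcal F$ by at most $\delta(\mathcal E,\mathcal F)$.

For a random vector $Y$, let $(Y)_\vartheta$ be its law reweighted by $e^{\langle\vartheta,Y\rangle}$ and normalized. Let $\cN(\Sigma)$ be the experiment that observes $N(\Sigma\vartheta,\Sigma)$, which is the tilt of $N(0,\Sigma)$. We use two elementary facts.
\begin{itemize}
\item[(F1)] Tilting a sum of independent vectors tilts the summands independently. It does not change their conditional law given the sum.
\item[(F2)] If $\vartheta$ lies in a subspace $\cH$ and $\Sigma\succeq\Sigma'$ as quadratic forms on $\cH$, then $\delta(\cN(\Sigma),\cN(\Sigma'))=0$.
\end{itemize}
Fact (F2) follows from (F1), because the projection onto $\cH$ is sufficient. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$.

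\section{Our method}\label{sec:method}

\subsection{Data structure and models}

There are $n\ge3$ nodes and observation times $T_1<\dots<T_N$ in $[0,1]$. If the times are random, we condition on them. A \emph{path} $\theta$ consists of $2n$ curves $\alpha_i(\cdot)$ and $\beta_j(\cdot)$. For $i\ne j$ put
\[
\theta_{ij\ell}=\alpha_i(T_\ell)+\beta_j(T_\ell),\qquad
p^\theta_{ij\ell}=\frac{e^{\theta_{ij\ell}}}{1+e^{\theta_{ij\ell}}},\qquad
w^\theta_{ij\ell}=p^\theta_{ij\ell}(1-p^\theta_{ij\ell}).
\]
The network experiment $\cA$ observes independent variables $A_{ij\ell}\sim\mathrm{Bernoulli}(p^\theta_{ij\ell})$.

Fix a reference path $\theta^\circ$, with weights $w^\circ$. For $\lambda>0$, the Gaussian experiment $\cG_\lambda$ observes
\[
Y_{ij\ell}=\alpha_i(T_\ell)+\beta_j(T_\ell)+(\lambda w^\circ_{ij\ell})^{-1/2}Z_{ij\ell},
\]
with independent standard normal $Z_{ij\ell}$. Under the normalization $\beta_n\equiv0$, sufficiency reduces this to independent vectors $N\{\theta(T_\ell),(\lambda V_\ell)^{-1}\}$, where $V_\ell$ is the Fisher information of snapshot $\ell$ at $\theta^\circ$. The separated experiment $\cS_\lambda$ consists of the $2n$ independent regressions
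\[
Y_{i\ell}=\alpha_i(T_\ell)+\Big(\lambda\sum_{j\ne i}w^\circ_{ij\ell}\Big)^{-1/2}Z_{i\ell},\qquad
Y'_{j\ell}=\beta_j(T_\ell)+\Big(\lambda\sum_{i\ne j}w^\circ_{ij\ell}\Big)^{-1/2}Z'_{j\ell}.
\]

\subsection{Converting between the models}

We group consecutive snapshots into blocks, and approximate each curve of $\theta-\theta^\circ$ by a polynomial on each block. The sufficient statistic $X$ then consists of the centered in- and out-degrees, summed over each block against polynomials in time. Let $Z$ be Gaussian with the same covariance, and let $Z'$ be a much smaller Gaussian vector.

The first step constructs small random vectors $W^\pm$, independent of the others, such that
\begin{equation}\label{eq:idea}
X+Z'\approx Z+W^+,\qquad X+W^-\approx Z+Z'
\end{equation}
in law, under all relevant tilts. The vector $W^+$ carries the higher cumulants of $X$, and $W^-$ carries their negatives. By (F1), the second relation simulates the network from slightly more informative Gaussian data.

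The first relation turns the network into Gaussian data, but it consumes a Gaussian ``seed'' $Z'$ whose law depends on the unknown parameter. The second step removes the seed. We start from zero, run the conversion on a small part of the edges, use the output as the next seed, and repeat. Each round halves the effect of the wrong start.

\subsection{Theoretical properties of the conversions}

Fix an integer $\nu\ge0$, a constant $\kappa\ge3$, and a partition of $[N]$ into blocks of consecutive indices. Write $\Lambda=\log(nN)$.

\begin{condition}\label{c1}
For every block $B$ and every polynomial $P$ of degree at most $\nu$,
$\max_{\ell\in B}P(T_\ell)^2\le\kappa|B|^{-1}\sum_{\ell\in B}P(T_\ell)^2$.
\end{condition}

\begin{condition}\label{c2}
A path $\theta$ is called \emph{$m$-admissible} if:
\begin{itemize}
\item[(a)] $\theta_{ij\ell}\le\kappa$ for all $i\ne j$ and all $\ell$;
\item[(b)] each curve varies by at most $1$ on each block;
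\item[(c)] $e^{\alpha_i}/\sum_je^{\alpha_j}+e^{\beta_i}/\sum_je^{\beta_j}\le1-1/\kappa$ for all $i$, at every $T_\ell$;
\item[(d)] $\sum_{\ell\in B}\sum_{j\ne i}w^\theta_{ij\ell}\ge m$ and $\sum_{\ell\in B}\sum_{j\ne i}w^\theta_{ji\ell}\ge m$ for every node $i$ and block $B$.
\end{itemize}
\end{condition}

\begin{remark}
Condition \ref{c1} is trivial for blocks of at most $\kappa$ points. By Markov's inequality for polynomials, $|P|$ exceeds half its maximum on a subinterval of fixed relative length. So, for large $\kappa$, the condition holds for equally spaced times. It also holds with high probability for independent times with density bounded above and below, if the blocks come from intervals of length at least $C\log N/N$. Part (c) of Condition \ref{c2} says that no node takes part in almost all edges. Part (d) asks for about $m$ edges per node and block, so a single snapshot may be almost empty.
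\end{remark}

For an array $f=(f_{ij\ell})$, let $\Pi f$ be its least squares fit by polynomials in $T_\ell$ of degree at most $\nu$, computed separately for each pair $(i,j)$ and each block. Define the approximation error by
\[
R(\theta)^2=\sum_{i\ne j}\sum_\ell w^\circ_{ij\ell}\,\{(\Id-\Pi)(\theta-\theta^\circ)\}_{ij\ell}^2 .
\]
For $0<\eta\le1/8$ put
\begin{equation}\label{eq:rm}
r=c_1\eta/\Lambda^2,\qquad m=C_1\Lambda^7/\eta^3 .
\end{equation}
Let $\Theta(r)$ be the set of paths whose curves are uniformly within $r$ of those of $\theta^\circ$. In the next three results, all constants depend only on $(\nu,\kappa)$.

\begin{theorem}\label{t1}
There are constants $c_1,C_1,C$ with the following property. Suppose Condition \ref{c1} holds and $\theta^\circ$ is $m$-admissible. Then on every parameter set $\Theta\subset\Theta(r)$,
\[
\delta(\cA,\cG_{1-\eta})+\delta(\cG_{1+\eta},\cA)\le\varepsilon:=\frac{C}{nN}+C\sup_{\theta\in\Theta}R(\theta).
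\]
\end{theorem}

Thus, for every loss with values in $[0,1]$, the minimax risks satisfy
\begin{equation}\label{eq:risk}
\mathrm{Risk}(\cG_{1+\eta})-\varepsilon\le\mathrm{Risk}(\cA)\le\mathrm{Risk}(\cG_{1-\eta})+\varepsilon .
\end{equation}
The same holds for Bayes risks under every prior. The bound is nonasymptotic, and either $n$ or $N$ may stay fixed. If all expected degrees in each snapshot are at least $Cm$, we may take singleton blocks. Then $R\equiv0$ and no smoothness is needed. This includes the static model.

\begin{corollary}\label{cor}
In Theorem \ref{t1}, normalize the paths so that $\sum_je^{\beta_j^\circ}(\beta_j-\beta_j^\circ)=0$ at each $T_\ell$. Suppose that all of $e^{\theta^\circ_{ij\ell}}$, $e^{\alpha_i^\circ}/\sum_je^{\alpha_j^\circ}$ and $e^{\beta_i^\circ}/\sum_je^{\beta_j^\circ}$ are at most $c\eta$. Then
$\delta(\cA,\cS_{1-2\eta})+\delta(\cS_{1+2\eta},\cA)\le\varepsilon$.
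\end{corollary}

\begin{remark}
The set $\Theta$ is arbitrary. It may consist of paths with a common change point, of paths whose curves form clusters, or of paths in which few nodes move. Whenever $\sup_\Theta R\to0$, \eqref{eq:risk} reduces the change-point and clustering problems of \citet{du} to their Gaussian versions. Every constant or phase boundary that is stable under a $1+o(1)$ change of noise level carries over, in both the upper and the lower bound.
\end{remark}

Some localization is unavoidable in Theorem \ref{t1}, since the information in $\cG_\lambda$ is fixed while that in $\cA$ depends on $\theta$. However, the reference path can be learned from the same data. Let
$R_0(\theta)^2=\sum w^\theta_{ij\ell}\{(\Id-\Pi)\theta\}^2_{ij\ell}$.

\begin{theorem}\label{t2}
Suppose Condition \ref{c1} holds. There are a constant $c_2$ and a randomized map from the network to a pair $(\theta^\circ,Y)$, not depending on $\theta$, with the following property. Let $\theta$ be any $m$-admissible path whose curves vary by at most $c_2r$ on each block. Then $\max|\theta^\circ_{ij\ell}-\theta_{ij\ell}|\le2r$ with probability at least $1-C/(nN)$. Moreover, $(\theta^\circ,Y)$ is within $C/(nN)+CR_0(\theta)$ in total variation of a pair $(\theta^\circ,\tilde Y)$ in which, given $\theta^\circ$, the array $\tilde Y$ follows $\cG_{1-4\eta}$ with reference path $\theta^\circ$.
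\end{theorem}

We next determine how sparse the network may be. Take $T_\ell=\ell/N$, $\alpha_i^\circ\equiv\log\rho$ and $\beta_j^\circ\equiv0$, with $\rho\le1/2$. The expected degree per snapshot has order $d=n\rho$. Fix $s>1/2$ and $L>0$, and set $\nu=\lceil s\rceil-1$ and $\eta=1/\Lambda$. Let $\Theta_s$ consist of the paths in $\Theta(r)$ all of whose curves $f$ satisfy $|f^{(\nu)}(t)-f^{(\nu)}(t')|\le L|t-t'|^{s-\nu}$.

\begin{theorem}\label{t3}
On $\Theta_s$, the following hold as $nN\to\infty$.
\begin{itemize}
\item[(i)] If $d\ge C\Lambda^{10}$, or if $(Nd)^{2s-1}/(n\Lambda^{20s})\to\infty$, then
$\delta(\cA,\cG_{1-\eta})+\delta(\cG_{1+\eta},\cA)\to0$.
\item[(ii)] For each fixed $\lambda>0$ there is $C_\lambda$ such that, if $Nd\ge1$ and $e^{C_\lambda d}\{(Nd)^{2s-1}+\Lambda^6\}=o(n)$, then $\delta(\cA,\cG_\lambda)\to1$.
\item[(iii)] Let $\mathcal F$ observe $F(\theta_{ij\ell})+Z_{ij\ell}$, where $F$ is any function, possibly depending on $(n,N,\rho)$. If $N/\rho\to\infty$ and $r^{-4}\le Nd=o(n^{(2s+1)/(2s-1)})$, then $\max\{\delta(\cA,\mathcal F),\delta(\mathcal F,\cA)\}\to1$.
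\end{itemize}
\end{theorem}

\begin{remark}
For bounded $d$, parts (i) and (ii) place the threshold at $Nd=n^{1/(2s-1)}$, up to logarithmic factors. For $d=o(\log n)$ they determine its exponent. Part (iii) covers every $\cG_\lambda$ and also the variance-stabilizing arcsine model of \citet{gn}. So the gap between $1-\eta$ and $1+\eta$ in Theorem \ref{t1} cannot be closed, even for a single sparse snapshot.
\end{remark}

Theorems \ref{t1} and \ref{t2} follow from a statement about logistic models. Let $A_e$, indexed by a finite set, be independent Bernoulli variables with log-odds $\log\{p_e/(1-p_e)\}+\langle x_e,\vartheta\rangle$, where $x_e\in\mathbb R^D$ and $\|x_e\|_1\le1$. Call this experiment $\mathcal B$. Put $w_e=p_e(1-p_e)$, choose numbers $m_i\ge\sum_ew_e|x_{ei}|$, and let
\[
I=\sum_ew_ex_ex_e^\top,\qquad M=\mathrm{diag}(m_1,\dots,m_D),\qquad S=\sum_ew_e+\sum_im_i .
\]

\begin{proposition}\label{p1}
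Let $k\ge4$ be an integer, $0<\eta<1$ and $\kappa_0\ge1$. Suppose that $M\preceq\kappa_0I$ as forms on a subspace $\cH$, and that $\min_im_i\ge C\kappa_0^3k^7/\eta^3$. Then on the parameter set $\{\vartheta\in\cH:\|\vartheta\|_\infty\le c\eta/(\kappa_0k^2)\}$,
\[
\delta\big(\mathcal B,\cN((1-\eta)I)\big)+\delta\big(\cN((1+\eta)I),\mathcal B\big)\le CkS^22^{-k}.
\]
Here $c$ and $C$ are absolute constants.
\end{proposition}

\section{Discussion}\label{sec:disc}

We have determined, up to logarithmic factors, when a dynamic network with bounded degrees can be exchanged for a Gaussian regression with almost the same information. Three questions remain.

First, the powers of $\Lambda$ are not optimized. For a single snapshot, Theorem \ref{t3}(ii) shows that degrees of order $\log n$ are necessary, whereas Theorem \ref{t1} needs degrees much larger than $\log^7n$.

Second, our conversions involve polynomials of logarithmic degree in many variables. They identify what is statistically attainable, and we make no claim of computational efficiency.

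Third, Theorem \ref{t3}(ii) rules out only one direction of the comparison. We do not know whether Gaussian data can still simulate the network below the threshold.

\section*{Appendix: Proofs of Proposition \ref{p1}, Theorems \ref{t1}--\ref{t3} and Corollary \ref{cor}}

We use two published inequalities.
\begin{itemize}
\item[(BL)] \citep{bl} If $W$ has density $e^{-|w|^2/(2v)}$ times a log-concave function, then $\mathrm{Var}f(W)\le v$ for every $1$-Lipschitz $f$.
\item[(MC)] \citep[Theorem 1.1]{tropp} Consider a sum of independent positive semidefinite matrices of dimension at most $D$, each of norm at most $b$. If the sum has mean $\mu\,\Id$, then its eigenvalues lie in $[\mu/2,2\mu]$ except with probability $2De^{-\mu/(8b)}$.
\end{itemize}
The following lemma makes \eqref{eq:idea} precise. Its first step is a cumulant expansion in the style of \citet{barbour}. Controlling the flow of a log-density in a per-coordinate norm is an idea from cluster expansions \citep{bk}.

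\begin{lemma}\label{l1}
In the logistic model $\mathcal B$, let $X=\sum_e(A_e-p_e)x_e$ under $\vartheta=0$. Let $k\ge4$, $0<\gamma\le1$ and $r_0=c_0\gamma/k$, where $c_0$ is a small absolute constant. Suppose $\tau_i:=\gamma m_ir_0^2\ge k^2$ for all $i$. Let $Z\sim N(0,I)$ and $Z'\sim N(0,\gamma M)$. There are bounded random vectors $W^\pm$ such that, with all summands independent and for all $\|\vartheta\|_\infty\le r_0$,
\[
\|(X+Z')_\vartheta-(Z+W^+)_\vartheta\|_{\TV}+\|(X+W^-)_\vartheta-(Z+Z')_\vartheta\|_{\TV}\le CS^22^{-k}.
\]
The density of $W^+$ is $\exp\{-w^\top M^{-1}w/(4\gamma)\}$ times a log-concave function.
\end{lemma}

\begin{proof}
Since $m_i\ge1$, we have $D\le S$. We may assume $S^22^{-k}\le1/2$.

\emph{Step 1: cumulant expansion.} Let $\xi_e=A_e-p_e$ and write
\begin{equation}\label{eq:cgf}
\frac{d}{dz}\log\E e^{z\xi_e}=\frac{w_e(e^z-1)}{1+p_e(e^z-1)}=\sum_{l\ge1}c_{el}z^l .
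\end{equation}
This function is analytic and bounded by $2w_e$ on $|z|\le1/2$. Hence $|c_{el}|\le2^{l+1}w_e$. Also $c_{e1}=w_e$. For $f\in C^{k+1}$,
\begin{equation}\label{eq:cum}
\Big|\E\xi_ef(\xi_e)-\sum_{l=1}^kc_{el}\E f^{(l)}(\xi_e)\Big|\le2^{k+3}w_e\sup_{[-1,1]}|f^{(k+1)}| .
\end{equation}
Indeed, the functional on the left is $O(z^{k+1})$ at $f(x)=e^{zx}$, so it vanishes on polynomials of degree at most $k$. Subtract the Taylor polynomial of $f$ at $0$, and use $\E|\xi_e|=2w_e$.

\emph{Step 2: a flow of polynomials.} For a polynomial $f$ in $\zeta\in\mathbb R^D$, let $|f|_*$ be the sum over its monomials of $|\text{coefficient}|\cdot8^{\text{degree}}$. This norm is submultiplicative, and
\begin{equation}\label{eq:der}
\sum_i|\partial_if|_*\le\tfrac18(\deg f)\,|f|_* .
\end{equation}
Put $\|f\|=\max_i\tau_i^{-1}|\partial_if|_*$. For $a\in[0,1]$ define the operators
\[
\mathsf D_e=-\sum_ix_{ei}\tau_i^{-1}\partial_i,\qquad
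\mathsf L_a=\sum_e\sum_{l=2}^kc_{el}\,a^l(r_0\mathsf D_e)^{l+1}.
\]
By \eqref{eq:der}, $|\mathsf D_ef|_*\le|f|_*$ whenever $\deg f\le8k^2$.

Let $U$ be a polynomial of degree at most $k$ with $\|U\|\le1/k$. Put
\[
H=U-\tfrac12\sum_i\tau_i\zeta_i^2,\qquad Q_{el}=e^{-H}\mathsf D_e^le^H,\qquad\Phi_a(U)=e^{-H}\mathsf L_ae^H .
\]
Then $Q_{e,l+1}=h_eQ_{el}+\mathsf D_eQ_{el}$, where $h_e=\sum_ix_{ei}(\zeta_i-\tau_i^{-1}\partial_iU)$. We have $|h_e|_*\le9$ and $\deg Q_{el}\le lk$. Induction gives, for $l\le k+2$,
\[
|Q_{el}|_*\le10^l,\qquad|\partial_jQ_{el}|_*\le l\,10^{l-1}|\partial_jh_e|_* .
\]
The ratio $m_i/\tau_i$ does not depend on $i$. Therefore \eqref{eq:der} yields
\[
\sum_ew_e|\partial_jh_e|_*\le m_j+\sum_i\frac{m_i}{\tau_i}|\partial_i\partial_jU|_*\le m_j\Big(1+\frac k8\|U\|\Big)\le2m_j .
\]
Summing the series in $l$ gives, for small $c_0$,
\begin{equation}\label{eq:phi}
\|\Phi_a(U)\|\le C\max_j\frac{m_jr_0^3}{\tau_j}=\frac{Cr_0}{\gamma}\le\frac1{2k},\qquad|\Phi_a(U)|_*\le Cr_0^3S\le S/2 .
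\end{equation}

Let $[\,\cdot\,]_k$ delete the monomials of degree above $k$. This increases neither norm. Consider the finite-dimensional differential equation
\[
\partial_aU_a=-[\Phi_a(U_a)]_k,
\]
with either $U_0=0$ or $U_1=0$. Its right side is polynomial in $U_a$ and does not involve the constant term of $U_a$. By \eqref{eq:phi}, the solution exists on $[0,1]$ and satisfies $\|U_a\|\le1/(2k)$. Let $H_a$ be the corresponding $H$. On the box $\mathcal K=[-4,4]^D$,
\begin{equation}\label{eq:hess}
|\partial_jU_a|\le\tau_j/4,\qquad\sum_i|\partial_i\partial_jU_a|\le\tau_j/8 .
\end{equation}

\emph{Step 3: cutoff.} Let $\chi_1$ be the indicator of $[-7/2,7/2]$ convolved with $k+3$ centered uniform densities, each on an interval of length $1/(k+3)$. It is log-concave, equals $1$ on $[-3,3]$, and vanishes outside $[-4,4]$. It is of class $C^{k+2}$, with $|\chi_1^{(l)}|\le(2k+6)^l$. Put
\[
\chi(\zeta)=\prod_i\chi_1(\zeta_i),\qquad q_a=\chi e^{H_a},\qquad\mathcal K_0=(-3,3)^D .
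\]
Since $\tau_i\ge k^2\ge2k+6$, we have $|\mathsf D_e^l\chi|\le1$. Leibniz's rule gives
\begin{equation}\label{eq:Dq}
|\mathsf D_e^lq_a|\le11^le^{H_a}1_{\mathcal K},\qquad l\le k+2 .
\end{equation}
On $\mathcal K_0$ we have $\partial_aq_a+\mathsf L_aq_a=(\Phi_a-[\Phi_a]_k)e^{H_a}$. On $\mathcal K$, a monomial of degree above $k$ is at most $2^{-k}$ times its $|\cdot|_*$-norm. Together with \eqref{eq:phi} and \eqref{eq:Dq}, this shows that
\begin{equation}\label{eq:res}
|\partial_aq_a+\mathsf L_aq_a|\le Se^{H_a}\big(2^{-k}1_{\mathcal K}+1_{\mathcal K\setminus\mathcal K_0}\big).
\end{equation}

Let $w(\zeta)=(\tau_i\zeta_i/r_0)_i$, and let $W_a=w(\zeta)$, where $\zeta$ has density proportional to $q_a$. By \eqref{eq:hess} and diagonal dominance, $-\nabla^2H_a\succeq\frac78\mathrm{diag}(\tau_i)$ on $\mathcal K$. Thus every $W_a$ has the log-concavity property in the statement.

Fix $\|\vartheta\|_\infty\le r_0$. Consider the measure $e^{H_a+\langle\vartheta,w(\zeta)\rangle}d\zeta$ on $\mathcal K$, and call its mass $\mathcal Z_a$. Where $\zeta_i\ge2$, the $i$th derivative of its log-density is at most $-3\tau_i/4$. Shifting $[3,4]$ to $[2,3]$, and arguing likewise for negative $\zeta_i$, shows that
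\begin{equation}\label{eq:tail}
\text{the mass of }\mathcal K\setminus\mathcal K_0\text{ is at most }2De^{-3k^2/4}\mathcal Z_a\le S2^{-k}\mathcal Z_a .
\end{equation}

\emph{Step 4: interpolation.} For measurable $f$ with $|f|\le1$, put $F(y)=f(y)e^{\langle\vartheta,y\rangle}$ and
\[
G_a(y)=\int F(y+w(\zeta))\,q_a(\zeta)\,d\zeta,\qquad Y_a=aX+\sqrt{1-a^2}\,Z,\qquad J_a(f)=\E G_a(Y_a).
\]
Then $J_a(f)/J_a(1)$ is the mean of $f$ under $(Y_a+W_a)_\vartheta$. By \eqref{eq:tail}, $J_a(1)\ge\frac12\mathcal Z_a\E e^{\langle\vartheta,Y_a\rangle}$.

Write $\partial_e=\langle x_e,\nabla_y\rangle$. A change of variables and \eqref{eq:Dq} give, for $l\le k+2$,
\[
\partial_e^lG_a(y)=\int F(y+w(\zeta))\,(r_0\mathsf D_e)^lq_a\,d\zeta,\qquad|\partial_e^lG_a(y)|\le(11r_0)^le^{\langle\vartheta,y\rangle}\mathcal Z_a .
\]
For $a<1$, Gaussian integration by parts gives
\[
\partial_aJ_a(f)=\E(\partial_aG_a)(Y_a)+\sum_e\E\big\{\xi_e\partial_eG_a(Y_a)-aw_e\partial_e^2G_a(Y_a)\big\}.
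\]
Apply \eqref{eq:cum} to each $\xi_e$, conditionally on the other variables. The term $l=1$ cancels the Gaussian term, and we obtain
\[
\partial_aJ_a(f)=\E\int F(Y_a+w(\zeta))\,(\partial_aq_a+\mathsf L_aq_a)\,d\zeta+\mathrm{Rem}.
\]
Moving $\xi_e$ within $[-1,1]$ changes $\langle\vartheta,Y_a\rangle$ by at most $2r_0$. Hence $|\mathrm{Rem}|\le CS(22r_0)^kJ_a(1)\le CS2^{-k}J_a(1)$. With \eqref{eq:res} and \eqref{eq:tail}, this gives
\[
|\partial_aJ_a(f)|\le CS^22^{-k}J_a(1).
\]
The same bound holds for $f=1$, so $J_a(f)/J_a(1)$ has derivative at most $CS^22^{-k}$ in absolute value. It is continuous on $[0,1]$. Therefore
\[
\|(X+W_1)_\vartheta-(Z+W_0)_\vartheta\|_{\TV}\le CS^22^{-k}.
\]

At the endpoint where $U_a=0$, the tilted law of $\zeta$ is $\bigotimes_iN(\vartheta_i/r_0,1/\tau_i)$ reweighted by $\chi$. So $(W_a)_\vartheta$ is within $CDe^{-2k^2}$ of $(Z')_\vartheta$. Take $W^+=W_0$ from the solution with $U_1=0$, and $W^-=W_1$ from the solution with $U_0=0$.
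\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
Put $\gamma=\eta/(48k\kappa_0)$. For suitable $c$ and $C$, the hypotheses of Lemma \ref{l1} hold and all parameters satisfy $\|\vartheta\|_\infty\le r_0$. The lemma also applies to any subset of the observations, with the same $M$. We may assume $kS^22^{-k}\le1$.

\emph{From Gaussian to binary data.} On $\cH$ we have $I+\gamma M\preceq(1+\eta)I$. By (F2), we can produce a vector with law $(Z+Z')_\vartheta$. This is within $CS^22^{-k}$ of $(X+W^-)_\vartheta$. Now sample $(A_e)$ from its conditional law given $X+W^-$. As in (F1), that law is free of $\vartheta$. This bounds the second deficiency.

\emph{From binary to Gaussian data.} Assign each $e$ independently to one of the groups $t=1,\dots,k$, with probability $\eta/(2k)$ each, and otherwise to group $k+1$. Let $I_t$ and $X_t$ be the parts of $I$ and $\sum_e(A_e-p_e)x_e$ that come from group $t$. For $\vartheta\in\cH$,
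\begin{equation}\label{eq:lev}
w_e\langle x_e,\vartheta\rangle^2\le\|\vartheta\|_\infty^2\le\frac{\kappa_0}{\min_im_i}\,\vartheta^\top I\vartheta .
\end{equation}
Apply (MC) on $\cH$, in the inner product given by $I$, to each of the first $k$ groups and to their union. The total failure probability is at most $2(k+1)De^{-k^6}<1$. So we can fix an assignment for which, on $\cH$,
\[
I_t\succeq\frac{\eta}{4k}I\quad(t\le k),\qquad I_{k+1}\succeq(1-\eta)I .
\]

Apply Lemma \ref{l1} to each group to obtain $W_t^+$. Then multiply $\vartheta$ by $M^{1/2}$ and all statistics by $M^{-1/2}$, so that $M$ becomes $\Id$. Put $\Sigma_t=I_t+\gamma\Id$. Let $\Gamma_t$ be the inverse of the compression of $\Sigma_t$ to $\cH$, extended by zero on $\cH^\perp$. For $t\le k$, its norm is at most $4k\kappa_0/\eta=1/(12\gamma)$.

Given a seed $\Xi_{t-1}$, round $t$ has two steps.
\begin{enumerate}
\item Put $y=X_t+\Xi_{t-1}$. Draw $Z_t$ from the conditional law of $\tilde Z$ given $\tilde Z+W_t^+=y$, where $\tilde Z\sim N(0,\Sigma_t)$ is independent of $W_t^+$.
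\item If $t\le k$, let $\Xi_t$ be $2\gamma\Gamma_tZ_t$ plus independent centered Gaussian noise with covariance $2\gamma\Id-4\gamma^2\Gamma_t\succeq\gamma\Id$.
\end{enumerate}
Neither step uses $\vartheta$.

First suppose that $\Xi_0\sim N(2\gamma\vartheta,2\gamma\Id)$. Add an independent $N(0,\gamma\Id)$ vector to both sides of the first comparison in Lemma \ref{l1}, and use (F1). This shows that $Z_1$ is within $CS^22^{-k}$ of $N(\Sigma_1\vartheta,\Sigma_1)$. Under the latter law $\Gamma_1Z_1\sim N(\vartheta,\Gamma_1)$, so $\Xi_1$ has the law of $\Xi_0$. Each seed is independent of the later groups. By induction, $Z_{k+1}$ is within $CkS^22^{-k}$ of $N(\Sigma_{k+1}\vartheta,\Sigma_{k+1})$.

We now show that we may start from $\Xi_0=0$ instead. In the first step of a round, $Z_t=y-W$, where $W$ has density proportional to that of $W_t^+$ times
\[
\exp\big(w^\top\Sigma_t^{-1}y-\tfrac12w^\top\Sigma_t^{-1}w\big).
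\]
Thus (BL) applies with $v=2\gamma$, for every $y$. Let $f$ be $1$-Lipschitz, and move $y$ in a unit direction $u$. The change in the law of $W$ alters $\E f(y-W)$ at rate
\[
\big|\mathrm{Cov}\{f(y-W),W^\top\Sigma_t^{-1}u\}\big|\le2\gamma|\Sigma_t^{-1}u|\le2 .
\]
Hence $y\mapsto\E\{f(Z_t)\mid y\}$ is $3$-Lipschitz. The norm of $2\gamma\Gamma_t$ is at most $1/6$. So each round maps $1$-Lipschitz functions of $\Xi_t$ to $\frac12$-Lipschitz functions of $\Xi_{t-1}$.

The noise added in round $k$ turns any function bounded by $1$ into a $\gamma^{-1/2}$-Lipschitz function. The laws of $\Xi_k$ under the two starts therefore differ in total variation by at most
\[
2^{-k}\gamma^{-1/2}\E|\Xi_0|\le2^{-k}\gamma^{-1/2}\big(2\gamma\sqrt S+\sqrt{2\gamma D}\big)\le4\sqrt S\,2^{-k}.
\]
Here we used $|\vartheta|^2\le S$ in the new coordinates. So the procedure started at zero simulates $\cN(\Sigma_{k+1})$ with error $CkS^22^{-k}$. Fact (F2) completes the proof.
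\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Let $u$ and $v$ be probability vectors, and suppose $\sum_jv_jb_j=0$. Then
\[
\sum_{i\ne j}u_iv_j(a_i+b_j)^2=\sum_i(u_ia_i^2+v_ib_i^2)-\sum_iu_iv_i(a_i+b_i)^2 .
\]
By Cauchy--Schwarz, $u_iv_i(a_i+b_i)^2\le(u_i+v_i)(u_ia_i^2+v_ib_i^2)$. Hence
\begin{equation}\label{eq:gap}
1-\max_i(u_i+v_i)\le\frac{\sum_{i\ne j}u_iv_j(a_i+b_j)^2}{\sum_i(u_ia_i^2+v_ib_i^2)}\le1 .
\end{equation}

For a block $B$, evaluate $\theta^\circ$ at its first time. Let $u_i\propto e^{\alpha_i^\circ}$ and $v_j\propto e^{\beta_j^\circ}$, and put $E_B=\sum_{i,j}e^{\alpha_i^\circ+\beta_j^\circ}$. By Condition \ref{c2}(a) and (b), $w^\circ_{ij\ell}\asymp E_Bu_iv_j$ on $B$.

Let $(\varphi_h)$ be a basis of the polynomials of degree at most $\nu$ restricted to $B$, orthonormal for the uniform distribution on $B$. By Condition \ref{c1}, $\sum_h\varphi_h^2\le\kappa$. For $\theta\in\Theta(r)$ we can write
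\[
\{\Pi(\theta-\theta^\circ)\}_{ij\ell}=\sum_h(a_{ih}+b_{jh})\varphi_h(T_\ell),\qquad\sum_jv_jb_{jh}=0,\qquad|a_{ih}|,|b_{jh}|\le2r .
\]
Let $\vartheta$ list these coefficients over all blocks, multiplied by $2\sqrt{(\nu+1)\kappa}$. Let $\cH$ be the subspace defined by the displayed linear constraints. With $e=(i,j,\ell)$, the array above is $\langle x_e,\vartheta\rangle$, where $\|x_e\|_1\le1$.

As diagonal entries of $M$, take $C|B|E_Bu_i$ for the coordinates $a_{ih}$ and $C|B|E_Bv_j$ for the coordinates $b_{jh}$. For large $C$ they dominate the sums in Condition \ref{c2}(d). So they are valid choices in Proposition \ref{p1}, and they are at least $m$. By \eqref{eq:gap} and Condition \ref{c2}(c), $M\preceq\kappa_0I$ on $\cH$, with $\kappa_0$ depending only on $(\nu,\kappa)$. Also $\sum_{i\ne j}u_iv_j\ge1/\kappa$, so $S\le Cn^2N$.

Take $k=\lceil10\Lambda\rceil$. For small $c_1$ and large $C_1$ in \eqref{eq:rm}, Proposition \ref{p1} applies and has error at most $C/(nN)$. By sufficiency, it compares $\cA$ and $\cG_{1\pm\eta}$ at the arrays $\bar\theta=\theta^\circ+\Pi(\theta-\theta^\circ)$.

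Both $\theta_{ij\ell}$ and $\bar\theta_{ij\ell}$ lie within $1$ of $\theta^\circ_{ij\ell}$. In each of the three experiments, the Kullback--Leibler divergence between $\theta$ and $\bar\theta$ is therefore at most $CR(\theta)^2$. Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
At each time, $w^\circ_{ij\ell}=\{1+O(c\eta)\}e^{\alpha_i^\circ+\beta_j^\circ}$. By \eqref{eq:gap}, the information forms of $\cG_1$ and $\cS_1$ agree up to a factor $1+O(c\eta)$ on the normalized subspace. Take $c$ small, and combine (F2) with Theorem \ref{t1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Put each triple $(i,j,\ell)$ into a pilot sample independently with probability $\eta$. On each block, the pilot in- and out-degrees have means at least $\eta m$. Since $\eta mr^2=C_1c_1^2\Lambda^3$, Chernoff's bound applies for large $C_1$. It shows that all these degrees are within a factor $1\pm c_2r$ of their means, except with probability $1/(nN)$.

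Let $\theta^\circ$ be a blockwise constant path that satisfies Condition \ref{c2}(a) and (c), and whose expected pilot degrees are within a factor $1\pm4c_2r$ of the observed ones. If there is none, use a fixed default. On the event above such a path exists, namely the path $\theta'$ that freezes $\theta$ at the first time of each block.

Fix a block, and define $u$, $v$ and $E_B$ from $\theta'$. By (a) and (c), the expected out-degrees, in-degrees and edge total of one snapshot under $\theta'$ have orders $E_Bu_i$, $E_Bv_j$ and $E_B$. These quantities determine $e^{\theta'_{ij}}=E_Bu_iv_j$ up to a constant factor. The same is true of $\theta^\circ$, so $e^{\theta^\circ_{ij}}\asymp e^{\theta'_{ij}}$.

Write $\theta^\circ_{ij}-\theta'_{ij}=a_i+b_j$ with $\sum_jv_jb_j=0$. By the mean value theorem, the two edge probabilities differ by $E_B\omega_{ij}(a_i+b_j)$, where $\omega_{ij}\asymp u_iv_j$. The matching of degrees gives
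\[
\Big|\sum_{j\ne i}\omega_{ij}(a_i+b_j)\Big|\le Cc_2ru_i,\qquad\Big|\sum_{i\ne j}\omega_{ij}(a_i+b_j)\Big|\le Cc_2rv_j .
\]
Multiply these bounds by $|a_i|$ and $|b_j|$, sum, and use \eqref{eq:gap}. This gives $\sum_i(u_ia_i^2+v_ib_i^2)\le(Cc_2r)^2$. The first bound then yields
\[
|a_i|\le Cc_2r+C\sum_jv_j|b_j|\le Cc_2r,
\]
and the second gives the same for $|b_j|$. For small $c_2$ we conclude that $\theta\in\Theta(r)$ at the observation times, after a blockwise shift of $(\alpha^\circ,\beta^\circ)$ that changes no $\theta^\circ_{ij\ell}$. In particular, $\theta^\circ$ is $(m/2)$-admissible.

Next apply \eqref{eq:lev} and (MC) with the weights $w^\theta$. Except with probability $1/(nN)$, the triples outside the pilot sample carry at least a fraction $1-2\eta$ of the information on blockwise polynomial paths. Since $w^\circ/w^\theta\in[e^{-2r},e^{2r}]$, this fraction is at least $1-3\eta$ for the weights $w^\circ$.

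Condition on the pilot sample and its data. Repeat the proof of Theorem \ref{t1} for the remaining triples, with $2\kappa_0$ and $m/2$ in place of $\kappa_0$ and $m$. This produces Gaussian data with information fraction at least $(1-\eta)(1-3\eta)\ge1-4\eta$, and (F2) gives $\cG_{1-4\eta}$. Finally, $R(\theta)\le CR_0(\theta)$ because $\theta^\circ$ is blockwise constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
(i) Each snapshot contributes at least $d/4$ to the sums in Condition \ref{c2}(d), and $m=C_1\Lambda^{10}$. If $d\ge4m$, use singleton blocks, so that $R\equiv0$. Otherwise put $b=\lceil4m/d\rceil\le8m/d$. The second hypothesis implies $b\le N$ eventually. Use blocks of between $b$ and $2b$ snapshots. By Taylor's theorem,
\[
R(\theta)^2\le CnNd\,(b/N)^{2s}\le Cn\,m^{2s}(Nd)^{1-2s}\to0 .
\]
Theorem \ref{t1} now applies.

For (ii) and (iii) we compare Bayes risks on a hypercube, following \citet{bz} and \citet{rsh}. The latter paper also uses unequal prior probabilities. Split the times into $\lfloor N/b\rfloor$ groups of $b\le N$ consecutive points, ignoring the rest. A \emph{cell} is a sender together with a group, so there are $J\asymp nN/b$ cells.

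Let $\varphi$ be smooth and supported in $(0,1)$, with $0\le\varphi\le1$ and $\varphi=1$ on $[1/4,3/4]$. In the cell with indices $\ell_0+1,\dots,\ell_0+b$, add
\[
\omega g\,\varphi\{(Nt-\ell_0-\tfrac12)/b\}
\]
to the sender's curve. Here $\omega$ takes one of two values in $[-1,1]$, independently across cells. These paths lie in $\Theta_s$ if $g\le\min\{r,c(b/N)^s\}$. The bump equals $1$ at no fewer than $b/3$ times in the cell.

In each experiment, the cells are independent and identically distributed. Given the data, the bits $\omega$ are independent. So the cellwise Bayes rule minimizes the number of wrongly guessed bits in stochastic order, and its number of errors is binomial. Suppose the Bayes errors per cell in two experiments differ by $\Delta$, with $J\Delta^2\to\infty$. Take as loss the indicator that the number of errors exceeds the midpoint of the two means. By Chebyshev's inequality, the two Bayes risks tend to $0$ and $1$. Hence the deficiency of the worse experiment tends to $1$.

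(ii) Take $b=\lceil1/d\rceil$, $g=\min\{r,c(b/N)^s\}$ and $\omega\in\{0,1\}$. Put $\mu=bd\in[1,d+1]$. With $C_\lambda\ge1$, the hypothesis gives $d\le\log n$, so $g\mu\le1$ eventually.

In a network cell, the likelihood ratio of $\omega=1$ to $\omega=0$ is smallest when there are no edges. It is always at least $\{1+\rho(e^g-1)\}^{-bn}\ge e^{-2g\mu}$. Choose prior odds $\pi_1/\pi_0=e^{2g\mu}$. Then always guessing $1$ is optimal in the network, with error $\pi_0\ge c$.

In $\cG_\lambda$, the log-likelihood ratio under $\omega=0$ is $\sigma Z-\sigma^2/2$, where $Z$ is standard normal and $\sigma^2\asymp g^2\mu$. The Bayes error there is smaller by
\[
\Delta=\pi_0\,\E\big(1-e^{2g\mu+\sigma Z-\sigma^2/2}\big)_+\ge\pi_0(1-e^{-\sigma})\,P(Z\le-1-2g\mu/\sigma)\ge cge^{-C\mu},
\]
with constants depending on $\lambda$. Since $b/N\ge1/(Nd)$,
\[
J\Delta^2\ge cne^{-2Cd}\min\{\Lambda^{-6},(Nd)^{1-2s}\}\to\infty .
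\]

(iii) Take $b=\lceil N(Nd)^{-1/(2s+1)}\rceil$, $g=c(bd)^{-1/2}$ and $\omega=\pm1$. Since $bd\ge(Nd)^{2s/(2s+1)}\ge r^{-2}$, this amplitude is allowed for small $c$, and $g\to0$.

Let $X$ be the sum over one cell of the bump $g\varphi$ times the centered edge indicators, under $\theta^\circ$. By \eqref{eq:cgf}, for complex $|z|\le1/(4g)$,
\[
\psi(z):=\log\E e^{zX}=\sigma^2z^2/2+\varsigma z^3/6+O(g^2|z|^4).
\]
Here $\sigma^2\asymp1$, and $\varsigma\asymp g$ because the edge probabilities under $\theta^\circ$ are at most $1/3$. Put $x_0=\{\psi(1)-\psi(-1)\}/2=\varsigma/6+O(g^2)$. With prior odds $\pi_{-1}/\pi_1=e^{2y}$, the Bayes error $E(y)$ in the network satisfies
\[
2\cosh(y)\,E(y)=e^{-\{\psi(1)+\psi(-1)\}/2}\,\E e^{-|X-x_0-y|}.
\]
For $|t|\le g^{-1/4}$, expanding $\exp\{\psi(\mathrm it)-\mathrm itx_0\}$ gives
\[
\E\sin\{t(X-x_0)\}=-\tfrac16\varsigma\,t(1+t^2)e^{-\sigma^2t^2/2}+O\{g^2(1+t^6)\}.
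\]
Fourier inversion then yields
\begin{align*}
\int ye^{-y^2/2}\,\E e^{-|X-x_0-y|}\,dy&=\frac1{\sqrt{2\pi}}\int\frac{2te^{-t^2/2}}{1+t^2}\,\E\sin\{t(X-x_0)\}\,dt\\
&=-\frac{\varsigma}{3(1+\sigma^2)^{3/2}}+O(g^2),
\end{align*}
since the range $|t|>g^{-1/4}$ contributes $O(g^2)$. The function $ye^{-y^2/2}\cosh y$ is odd and integrable. Hence $|E(y)-E(-y)|\ge cg$ for some $y$.

In $\mathcal F$, a cell compares two Gaussian laws with the same covariance, so its Bayes error is an even function of $y$. At one of $\pm y$, the Bayes errors of $\cA$ and $\mathcal F$ therefore differ by $\Delta\ge cg$. Finally,
\[
J\Delta^2\ge\frac{cN}{\rho b^2}\ge c\min\Big\{\frac N\rho,\ n(Nd)^{-(2s-1)/(2s+1)}\Big\}\to\infty .\qedhere
\]
\end{proof}

\end{document}
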